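# Replica-Uniform Error Bounds for Many Local Steps of SPlus, Adam and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Local optimization methods such as DiLoCo split a fixed batch over $R$ replicas, run $H$ steps of a nonlinear inner optimizer on each, and average the displacements. Belilovsky et al. (2026) showed that a single SPlus step with independent Gaussian coordinates matches the data-parallel (DP) mean up to an error that is cubic in the signal-to-noise ratio and uniform in $R$. We prove that this holds for any number of local steps, with momentum, parameter drift and correlated noise. It also holds for Adam, for SOAP in a fixed basis, and for Muon on rectangular matrices or with damping. On quadratic losses, our bounds on the mean mismatch and the covariance contain no dimension factor and do not grow with $R$. For other losses, the mean bound gains one term that measures the nonlinearity of the gradient. The earlier SPlus bounds are the case $H=1$, with the same constants. For SPlus, our mean bound is tight within a factor $10/3$ in the small-step limit. We also show that a cubic error over several steps requires the $\sqrt R$ calibration to be placed in the inner step size.

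## 1 Introduction

When accelerators are poorly connected, it is attractive to let model replicas train independently for several steps between synchronizations (Douillard et al., 2023). At a fixed global batch, adding replicas tends to worsen the trained model (Charles et al., 2025), by an amount that depends on the inner optimizer (Thérien et al., 2025).

Belilovsky et al. (2026) study this effect by splitting the error of the averaged update, relative to the expected DP update, into a **mean mismatch** $b_R$ and a **stochastic error**. Their main quantitative result, Proposition 2 of that paper, treats one SPlus step with independent Gaussian coordinates. If $a_j$ are the signal-to-noise ratios of the DP momentum and the average $\bar\Delta$ is multiplied by $\sqrt R$, then

$$
\|b_R\|_2^2\le \frac{c^2}{36}\Big(1-\frac1R\Big)^2\sum_j a_j^6,\qquad \operatorname{Cov}(\sqrt R\,\bar\Delta)\preceq I,\qquad c=\sqrt{2/\pi}. \tag{1}
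$$

Their Proposition 3 gives a one-step mean bound for Adam, which grows linearly in $R$ at fixed $\beta_2$.

A single local step saves no communication, and their main experiments use $H=30$. The proof of (1) does not extend to that setting. After the first step, the Hessian couples the coordinates, each replica sees a different gradient, and the input to the sign is no longer Gaussian. Treating this drift as a generic perturbation loses the cubic order.

We make three contributions.

- We extend (1) to every $H$, to correlated Gaussian noise, and to general losses with one extra term (Theorem 2). The same theorem covers Adam, SOAP and Muon.
- We give a second cubic bound for any odd, scale-invariant optimizer, including those that refresh their bases. Its coefficient does not depend on the curvature or the step size (Proposition 3).
- We show by SPlus examples that the growth in $H$, the calibration, the extra term and the use of a norm stronger than the spectral norm are all necessary (Proposition 4).

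## 2 Related Work

**Local-step methods.** Woodworth et al. (2020) show that local steps cost nothing on quadratic losses for algorithms that are linear in the gradients. Glasgow et al. (2022) study the iterate bias of local SGD beyond quadratics. Theorem 2 is a counterpart of these results for nonlinear optimizers, whose updates do not commute with averaging. Cheng and Glasgow (2024) prove convergence rates for local Adam, and Agarwala (2026) analyzes two-phase optimizers in high dimension. We instead compare the local and DP updates directly, in the framework of Belilovsky et al. (2026).

**Scaling rules.** Square-root rules for adaptive and sign methods are usually derived from diffusion approximations (Malladi et al., 2022; Compagnoni et al., 2025). Proposition 1 uses the same scale invariance, exactly and in discrete time. Our calibration matches the DP update within a round and need not minimize the final loss. The latter question is studied by Jovanović et al. (2026), whose empirically preferred rates scale differently.

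**Muon under noise.** The closest result for Muon is Proposition 3.1 of Xie (2026). For a standard Gaussian $m\times n$ matrix $Z$ with $m\ge n$, and $c_{m,n}=\mathbb E\|Z\|_*/(mn)$, it gives

$$
\big\|\mathbb E\operatorname{polar}(Y+Z)-c_{m,n}Y\big\|_F\le\sqrt{n/6}\;\|Y\|_F^3. \tag{2}
$$

That paper treats parameter feedback through a linearized surrogate. We analyze the nonlinear recursion itself, and for rectangular matrices our one-step case improves (2) by a polynomial factor in the dimension.

**Proof techniques.** We view SPlus as a probit version of the belief networks of Neal (1992). We bound its derivatives by Cauchy's method of majorants, which at first order is an influence estimate in the style of Dobrushin (1970). Our singular-value lemma follows the argument of Sankar et al. (2006); see Bürgisser and Cucker (2010) for rectangular matrices.

## 3 Background: One Round of DiLoCo

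Let $\mathcal L:\mathbb R^d\to\mathbb R$ be continuously differentiable. Place the start of the round at the origin and write $g=\nabla\mathcal L(0)$. The inner optimizer turns gradients $G_1,\dots,G_h$ into a direction $U_h$. For $h=1,\dots,H$, the DP run and replica $r$ evolve as

$$
\begin{aligned}
G_h&=\nabla\mathcal L(x_{h-1})+\xi_h, & x_h&=x_{h-1}-\eta U_h,\\
G_{r,h}&=\nabla\mathcal L(x_{r,h-1})+\sqrt R\,\xi_{r,h}, & x_{r,h}&=x_{r,h-1}-\frac{\sqrt R}{\alpha}\,\eta U_{r,h}.
\end{aligned}
$$

The noise vectors are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The factor $\sqrt R$ in the replica noise reflects the fixed global batch. Define

$$
\bar\Delta=-\frac1R\sum_r x_{r,H},\qquad d_H^{\rm DP}=-\mathbb E x_H,\qquad b_R=\alpha\,\mathbb E\bar\Delta-d_H^{\rm DP}.
$$

The parameter $\alpha\ge1$ divides the calibration $\sqrt R$ between the two levels. With $\alpha=\sqrt R$ it multiplies the average, as in (1). With $\alpha=1$ it multiplies the inner step size. These choices coincide when $H=1$.

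For every unit vector $q$, the bias–variance decomposition gives

$$
\mathbb E\big[(q^\top(\alpha\bar\Delta-d_H^{\rm DP}))^2\big]\le\|b_R\|_2^2+\lambda_{\max}\big(\operatorname{Cov}(\alpha\bar\Delta)\big). \tag{3}
$$

## 4 Local Steps and Replica Scaling

Section 4.1 defines the optimizers and their constants. Section 4.2 shows that a replica is a rescaled DP run with a weaker signal. Section 4.3 bounds both terms of (3), and Section 4.4 treats optimizers whose bases change within the round.

### 4.1 Inner Optimizers and Their Constants

All runs start from a common momentum $M_0$ and use $M_h=\beta_1M_{h-1}+(1-\beta_1)G_h$, with $0\le\beta_1<1$. As in Belilovsky et al. (2026), we leave out bias correction, weight decay and Adam's stabilizer. To each optimizer we attach a positive diagonal scale $D$, derivative constants $L_1,L_2,L_3$, and a variance constant $\nu$.

**SPlus** (Frans et al., 2025). The orthogonal basis is shared and fixed during the round. We work in its coordinates, so $U_h=\operatorname{sign}(M_h)$. Let $N_h=(1-\beta_1)\sum_{l=1}^h\beta_1^{h-l}\xi_l$ be the momentum noise. Choose $D$ and $\chi$ such that

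$$
I\preceq\operatorname{Cov}\big((D^{-1}N_h)_{h=1}^H\big)\preceq\chi I, \tag{4}
$$

and set $(L_1,L_2,L_3)=(c,c/\sqrt e,c)$ and $\nu=1+c^2(\chi-1)$.

The momentum filter has singular values in $[\frac{1-\beta_1}{1+\beta_1},1]$. Hence, if $\mathcal C$ is the correlation matrix of $\Sigma$, one choice that works for every $H$ is

$$
D=\tfrac{1-\beta_1}{1+\beta_1}\sqrt{\lambda_{\min}(\mathcal C)}\,\operatorname{Diag}(\Sigma_{jj})^{1/2},\qquad \chi=\Big(\tfrac{1+\beta_1}{1-\beta_1}\Big)^2\frac{\lambda_{\max}(\mathcal C)}{\lambda_{\min}(\mathcal C)}.
$$

**Adam and SOAP** (Kingma and Ba, 2015; Vyas et al., 2025). SOAP in a fixed shared basis is Adam in those coordinates. Entrywise,

$$
V_h=\beta_2V_{h-1}+(1-\beta_2)G_h^2,\qquad U_h=M_h/\sqrt{V_h},
$$

where $\beta_1^2<\beta_2<1$. DP starts from $V_0>0$. Replicas start from $RV_0$, in proportion to their noise variance. Put

$$
\omega^2=1-\beta_2^H,\qquad B^2=\max_j\frac{M_{0,j}^2}{V_{0,j}}+\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)},
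$$

and set

$$
D=\operatorname{Diag}(\beta_2^HV_0)^{1/2},\qquad L_k=k!\,\omega^{k-1}(1+B\omega),\qquad \nu=L_1^2\|D^{-1}\Sigma D^{-1}\|_{\rm op}.
$$

**Muon** (Jordan et al., 2024). The parameter is an $m\times n$ matrix, transposed if necessary so that $m\ge n$, and

$$
U_h=M_h(M_h^\top M_h+\epsilon^2I)^{-1/2}.
$$

Replicas use damping $\sqrt R\,\epsilon$. We assume that $\epsilon>0$ or $m\ge n+6$; the second case includes the exact polar factor, $\epsilon=0$. Set $D=d_0I$, where

$$
d_0=\max\Big\{\epsilon,\ \mathbf 1_{\{m\ge n+6\}}(1-\beta_1)\sqrt{\lambda_{\min}(\Sigma)}\;\frac{m-n-1}{e\sqrt m}\Big\}.
$$

Set $(L_1,L_2,L_3)=(2,16/\pi,24)$ and $\nu=L_1^2\|D^{-1}\Sigma D^{-1}\|_{\rm op}$.

**Signal and curvature.** Throughout, $\|\cdot\|_p$ is the Schatten $p$-norm for Muon and the $\ell^p$ norm otherwise. In both cases $\|\cdot\|_2$ is Euclidean. The signal-to-noise ratio is

$$
a=\begin{cases}\max_{1\le h\le H}\big\|D^{-1}\big(\beta_1^hM_0+(1-\beta_1^h)g\big)\big\|_6&\text{for SPlus},\\[2pt] \max\{\|D^{-1}M_0\|_6,\|D^{-1}g\|_6\}&\text{otherwise.}\end{cases}
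$$

Fix any $d\times d$ matrix $A$; the natural choice is the Hessian at the origin. Define

$$
\rho=\max_{p\in\{2,3,6\}}\|D^{-1}A\|_{p\to p},\qquad \gamma=1+\eta L_1\rho,\qquad S_k=\sum_{h=0}^{H-1}\gamma^{kh}.
$$

For SPlus, $D^{-1}A$ is replaced in $\rho$ by its entrywise absolute value.

For the coordinatewise optimizers, $\rho$ is at most the largest absolute row or column sum of $D^{-1}A$. For Muon with a Kronecker Hessian $X\mapsto PXQ$, we have $\rho=\|P\|_{\rm op}\|Q\|_{\rm op}/d_0$. If $\eta HL_1\rho\le1$, then $S_k\le e^kH$.

### 4.2 Replicas as DP Runs with a Weaker Signal

Let $\mathcal F_h=\sigma(\xi_1,\dots,\xi_h)$. Take $t\in[-1,1]$ and a bounded sequence $w$ that is predictable, meaning that $w_h$ is $\mathcal F_{h-1}$-measurable. The *normalized run* uses the DP optimizer, with incoming momentum $G_0=tM_0$ and

$$
G_h=tg+Ax_{h-1}+w_h+\xi_h,\qquad x_h=x_{h-1}-\eta U_h,\qquad x_0=0. \tag{5}
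$$

Its displacement is $\Delta(t,w)=-x_H$.

**Proposition 1 (Scaling identity).** *Let $t=R^{-1/2}$. The calibrated displacement $-\alpha x_{r,H}$ equals $t^{-1}\Delta(t,w)$, driven by the noise $\xi_{r,h}$, with*

$$
w_h=t\big(\nabla\mathcal L(x_{r,h-1})-g-\alpha Ax_{r,h-1}\big).
$$

*In particular, $\operatorname{Cov}(\alpha\bar\Delta)=\operatorname{Cov}(\Delta(t,w))$. Moreover, $\phi(t)=\mathbb E\Delta(t,0)$ is an odd function of $t$.*

*Proof.* Multiply the replica's gradients, momentum and damping by $t$, and its second moment by $t^2$. Its directions do not change, and $t\alpha x_{r,h}$ solves (5). The directions are bounded (see Appendix A.3 for Adam), so $w$ is bounded. Independence of the replicas gives the covariance identity. When $w=0$, replacing $(t,\xi)$ by $(-t,-\xi)$ negates the whole trajectory, which proves oddness. ∎

### 4.3 Multi-Step Mean Mismatch and Covariance

The departure of the gradient from the linear model is measured by

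$$
\begin{aligned}
\mathcal E_{\rm rep}&=\mathbb E\max_{0\le h<H}\big\|D^{-1}\big(\nabla\mathcal L(x_{r,h})-g-\alpha Ax_{r,h}\big)\big\|_2,\\
\mathcal E_{\rm DP}&=\mathbb E\max_{0\le h<H}\big\|D^{-1}\big(\nabla\mathcal L(x_h)-g-Ax_h\big)\big\|_2,
\end{aligned}
$$

where the iterates are those of Section 3.

**Theorem 2 (Mean and covariance after $H$ local steps).** *For each optimizer of Section 4.1 and all $R,H\ge1$, $\eta>0$ and $\alpha\ge1$,*

$$
\|b_R\|_2\le\underbrace{\frac{\eta L_3}{6}\Big(1-\frac1R\Big)(5S_3-4S_2)\,a^3}_{\text{nonlinearity of the optimizer}}+\underbrace{\eta L_1S_1(\mathcal E_{\rm rep}+\mathcal E_{\rm DP})}_{\text{departure from the linear model}}. \tag{6}
$$

*If $H=1$, or if $\nabla\mathcal L(x)=g+Ax$, then also*

$$
\operatorname{Cov}(\alpha\bar\Delta)\preceq\eta^2\nu S_2\,I. \tag{7}
$$

*The second term of (6) vanishes when $H=1$. It also vanishes for every $H$ when $\nabla\mathcal L(x)=g+Ax$ and $\alpha=1$.*

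The proof occupies Appendices A.1–A.4. On a quadratic loss with $\alpha=1$ and $\eta HL_1\rho\le1$, every directional error in (3) is therefore

$$
O\big(\eta^2H\nu+\eta^2H^2L_3^2a^6\big),
$$

with an absolute constant. **On quadratic losses, parameter drift preserves both the cubic order and the uniformity in $R$.**

For a general loss, one may also take $A=0$ and $\alpha=\sqrt R$. The replicas then move with step size $\eta$, so the right side of (6) is still bounded uniformly in $R$.

**SPlus.** Take $H=1$, $\eta=1$ and independent coordinates, and let $D$ hold the standard deviations of the DP momentum. Then $\chi=\nu=S_k=1$ and $a^6=\sum_ja_j^6$, so (6) and (7) are exactly (1).

**Adam and SOAP.** With $\alpha=1$, our replica is equivalent to one that starts from $(M_0,V_0)$, keeps the DP step size, and accumulates $G^2/R$ in place of $G^2$. For one coordinate and $H=\eta=1$, (6) reads

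$$
|b_R|\le(1+B\omega)\Big(1-\frac1R\Big)\frac{(1-\beta_2)\max\{|M_0|,|g|\}^3}{(\beta_2V_0)^{3/2}}.
$$

Without the division by $R$, the bound of Belilovsky et al. (2026) is linear in $(M_0,g)$ and proportional to $(1-\beta_2)(R-1)$. Rescaling the second moment thus makes the bound cubic and removes its growth in $R$, at any fixed $\beta_2$.

**Muon.** Take $H=\eta=1$, $\beta_1=\epsilon=0$, $M_0=0$ and $\Sigma=I$, and let $R\to\infty$. For $m\ge n+6$, (6) becomes

$$
\big\|\mathbb E\operatorname{polar}(Y+Z)-c_{m,n}Y\big\|_F\le4\Big(\frac{e\sqrt m}{m-n-1}\Big)^3\|Y\|_6^3 .
$$

When $m/n$ is bounded away from one, this improves (2) by a factor of order at least $n^{1/2}m^{3/2}$. The factor is of order $(mn)^{3/2}$ when the singular values of $Y$ are equal. In the same regime, (7) bounds the covariance by $O(1/m)\,I$ for every signal. This matches the order of the zero-signal value $I/m$ computed by Belilovsky et al. (2026).

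### 4.4 Optimizers with Changing Bases

Call an optimizer *odd and scale-invariant* if multiplying all gradients by $\tau\ne0$ multiplies each direction by $\operatorname{sign}(\tau)$, once its incoming second-order statistics and damping are rescaled to match. Examples are Shampoo with quarter powers, SOAP and SPlus with refreshed bases, and Muon of any shape, either exact or with Frobenius-normalized Newton–Schulz iterations. Replicas use the statistics and damping corresponding to $\tau=\sqrt R$.

**Proposition 3 (A bound for arbitrary curvature).** *Consider an odd, scale-invariant optimizer with bounded measurable directions. Let $M_0=0$, $\nabla\mathcal L(x)=g+Ax$ and $\alpha=1$. Put $s^2=Hg^\top\Sigma^{-1}g$, and let $C_0$ be the covariance of the DP displacement when $g$ is replaced by zero. Then, for all $R,H,\eta,A$ and every vector $q$,*

$$
(q^\top b_R)^2\le\big(\sinh(s^2)-s^2\big)\,q^\top C_0q .
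$$

Appendix A.5 contains the proof. The coefficient is $s^6/6+O(s^{10})$. Since $s$ adds up the signal over all coordinates and steps, this bound is useful at a much weaker signal than Theorem 2 allows.

## 5 Sharpness of the Bounds

**Proposition 4 (Lower bounds).** *Consider SPlus with $\beta_1=0$, $\Sigma=D=I$ and $R\ge2$. Take $\alpha=1$, except in (b).*

*(a) **Growth in $H$.** Let $d=1$, $\mathcal L'(x)=g-x$, $A=-1$ and $\eta=T/H$. Send $H\to\infty$ and then $g\downarrow0$. The ratio of the right side of (6) to $|b_R|$ converges to a number that is at most $10/3$ for every $T>0$ and tends to $1$ as $T\downarrow0$.*

*(b) **Calibration.** Let $d=H=2$ and $\nabla\mathcal L(x)=(u,u+x_2)$. Give the replicas any step size $\lambda\eta>0$, and multiply their average by any $\alpha>0$. Then $\|b_R\|_2=o(u)$ as $u\downarrow0$ if and only if $\lambda=\sqrt R$ and $\alpha=1$.*

*(c) **Nonquadratic losses.** Let $d=1$, $H=2$, $\mathcal L'(x)=ux^2$ and $A=0$. Then $b_R\sim c\eta^3u(R-1)$ as $u\downarrow0$, while the right side of (6) is $2c\eta^3u(R+1)$.*

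*(d) **The curvature norm.** For $H=2$ and $\eta=1$, there is a sequence of quadratic losses with $\|A\|_{\rm op}=1$ and $a\to0$ along which $\|b_R\|_2$ stays bounded away from zero.*

These claims are proved in Appendix A.6. By (b), the calibration used in (1) leaves a first-order mismatch after only two steps. By (d), $\rho$ cannot be replaced by the spectral norm in (6).

## 6 Conclusion

The cubic, replica-uniform agreement between local and DP updates extends to any number of local steps and to Adam, SOAP and Muon. On quadratic losses it requires the calibration to enter the inner step size. With that calibration, the nonlinearity of the gradient is the only source of growth in $R$ in our mean bound, and such growth does occur.

Our results concern one round with additive Gaussian noise, and we have not optimized the dependence on $\beta_1$. Two questions remain open here: a dimension-free bound for the exact polar factor of a square matrix, and a bound uniform in $H$ under strong convexity.

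## Appendix A Proofs

Write $\psi(y)=\mathbb E\operatorname{sign}(y+Z)$ for $Z\sim\mathcal N(0,1)$. Since $\psi'(y)=ce^{-y^2/2}$, the SPlus constants are $L_k=\sup|\psi^{(k)}|$. We use the Gaussian Poincaré inequality: for Gaussian $X$ and smooth Lipschitz $f$,

$$
\operatorname{Var}f(X)\le\|\operatorname{Cov}X\|_{\rm op}\,\mathbb E\|\nabla f(X)\|_2^2 .
$$

### A.1 Reduction of Theorem 2 to three estimates

We will show that, for $0<t\le1$ and bounded predictable $w$,

$$
\|\phi(t)/t-\phi(1)\|_2\le\tfrac16\eta L_3(1-t^2)(5S_3-4S_2)a^3, \tag{A.1}
$$

$$
\|\mathbb E\Delta(t,w)-\phi(t)\|_2\le\eta L_1S_1\,\mathbb E\max_h\|D^{-1}w_h\|_2, \tag{A.2}
$$

$$
\operatorname{Cov}\Delta(t,0)\preceq\eta^2\nu S_2I. \tag{A.3}
$$

These imply the theorem. Proposition 1 covers the DP run as the case $R=\alpha=1$, so with $t=R^{-1/2}$,

$$
b_R=t^{-1}\mathbb E\Delta(t,w^{\rm rep})-\mathbb E\Delta(1,w^{\rm DP}).
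$$

The expected maxima in (A.2) are $t\mathcal E_{\rm rep}$ and $\mathcal E_{\rm DP}$, so (A.1) and (A.2) give (6). If $H=1$, then $w^{\rm rep}=0$ and (A.3) gives (7). If $\nabla\mathcal L(x)=g+Ax$, apply Proposition 1 with $A/\alpha$ in place of $A$. This makes $w^{\rm rep}=0$ without increasing $\rho$, and (7) again follows from (A.3).

Estimate (A.1) holds whenever $\phi$ is three times continuously differentiable with

$$
\sup_{|t|\le1}\|\phi'''(t)\|_2\le\Lambda:=\eta L_3(5S_3-4S_2)a^3. \tag{A.4}
$$

Indeed, oddness gives $\phi(0)=\phi''(0)=0$, so $\|\phi''(s)\|_2\le\Lambda s$ for $s\ge0$. Therefore $(\phi(t)/t)'=t^{-2}\int_0^ts\phi''(s)\,ds$ has norm at most $\Lambda t/3$. Integrating from $t$ to $1$ gives (A.1).

The next lemma will supply (A.4). All three sets of constants satisfy $3L_2^2\le2L_1L_3$.

**Lemma 5 (Derivative recursion).** *Let $u_h^{(k)}\ge0$ for $k=1,2,3$, and put $y_h^{(k)}=a\mathbf 1_{\{k=1\}}+\eta\rho\sum_{i<h}u_i^{(k)}$. Suppose that at each $h\le H$,*

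$$
\begin{aligned}
u^{(1)}&\le L_1y^{(1)},\qquad u^{(2)}\le L_1y^{(2)}+L_2(y^{(1)})^2,\\
u^{(3)}&\le L_1y^{(3)}+3L_2y^{(1)}y^{(2)}+L_3(y^{(1)})^3 .
\end{aligned}\tag{A.5}
$$

*Then $\sum_{h=1}^Hu_h^{(3)}\le L_3(5S_3-4S_2)a^3$.*

*Proof.* Let $z_h=\gamma^{h-1}$, so that $z_{h+1}-z_h=\eta\rho L_1z_h$. The first inequality gives $y_h^{(1)}\le az_h$. The second gives $y^{(2)}_{h+1}\le\gamma y^{(2)}_h+\eta\rho L_2a^2z_h^2$. Dividing by $z_{h+1}\ge z_h$ and summing,

$$
y_h^{(2)}\le(L_2/L_1)\,a^2z_h(z_h-1).
$$

The last two terms in the third inequality therefore total at most $f_h=L_3a^3z_h^2(3z_h-2)$. Hence $y^{(3)}_{h+1}\le\gamma y_h^{(3)}+\eta\rho f_h$, and the same division gives

$$
\frac{L_1y_h^{(3)}}{z_h}\le L_3a^3\sum_{i<h}(z_{i+1}-z_i)(3z_i-2)\le L_3a^3\int_1^{z_h}(3z-2)\,dz .
$$

It follows that

$$
u_h^{(3)}\le L_1y_h^{(3)}+f_h\le L_3a^3\big(\tfrac92z_h^3-4z_h^2+\tfrac12z_h\big)\le L_3a^3(5z_h^3-4z_h^2).
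$$

Summing over $h$ completes the proof. ∎

### A.2 SPlus

The sign recursion is discontinuous, so we cannot differentiate its paths. We dominate the derivatives of its mean by those of a deterministic polynomial recursion. In this subsection, $|\cdot|$ and inequalities between vectors are entrywise.

**Lemma 6 (A majorant for sign networks).** *Let $J$ be strictly lower triangular, let $Z_i$ be independent standard Gaussians, and put $P(y)=L_1y+L_2y^2/2+L_3y^3/6$. Define recursively*

$$
s_i=\operatorname{sign}\Big(\mu_i+\sum_{l<i}J_{il}s_l+Z_i\Big),\qquad \widehat\Psi_i(\mu)=P\Big(\mu_i+\sum_{l<i}|J_{il}|\widehat\Psi_l(\mu)\Big),
$$

*and let $\Psi(\mu)=\mathbb Es$. For a vector $\theta$, let $v=(I-c|J|^\top)^{-1}|\theta|$. Then, for every $\mu$:*

1. *$|\partial^\kappa\Psi(\mu)|\le\partial^\kappa\widehat\Psi(0)$ for every multi-index $\kappa$ of order $1$, $2$ or $3$.*
2. *$|\nabla(\theta^\top\Psi)(\mu)|\le cv$.*
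3. *$\operatorname{Var}(\theta^\top s)\le\|v\|_2^2$.*

*Proof.* We prove part 1 by induction on the number of nodes. For the first node, $\Psi_1=\psi(\mu_1)$ and $\widehat\Psi_1=P(\mu_1)$, so the claim holds.

Write $\mu=(\mu_1,\mu_*)$, and let $j$ be the first column of $J$ without its first entry. Let $\Psi^*$ and $\widehat\Psi^*$ be the maps for the network with the first node removed. For $i>1$, conditioning on $s_1$ gives

$$
\Psi_i(\mu)=\frac{1+\psi(\mu_1)}2\Psi_i^*(\mu_*+j)+\frac{1-\psi(\mu_1)}2\Psi_i^*(\mu_*-j).
$$

In particular, $\Psi$ is smooth. On the polynomial side, $\widehat\Psi_i(\mu)=\widehat\Psi_i^*(\mu_*+P(\mu_1)|j|)$.

Write $\kappa=(k,\kappa_*)$. If $k=0$, then $\partial^\kappa\Psi_i$ is a convex combination of two values of $\partial^{\kappa_*}\Psi_i^*$. By induction, its size is at most $\partial^{\kappa_*}\widehat\Psi_i^*(0)=\partial^\kappa\widehat\Psi_i(0)$.

If $k\ge1$, then $\kappa_*$ has order at most two. The mean value theorem and the induction hypothesis give

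$$
|\partial^\kappa\Psi_i(\mu)|\le\frac{L_k}2\big|\partial^{\kappa_*}\Psi_i^*(\mu_*+j)-\partial^{\kappa_*}\Psi_i^*(\mu_*-j)\big|\le L_k\sum_l|j_l|\,\partial_l\partial^{\kappa_*}\widehat\Psi_i^*(0).
$$

The right side is the term containing $P^{(k)}(0)$ in the chain-rule expansion of $\partial^\kappa\widehat\Psi_i(0)$. The other terms are nonnegative, because all the polynomials have nonnegative coefficients. This proves part 1.

Part 2 follows because the Jacobian of $\widehat\Psi$ at zero is $c(I-c|J|)^{-1}$.

For part 3, note that $v_i=|\theta_i|+c\sum_{l>i}|J_{li}|v_l$, so removing the first node leaves $(v_i)_{i>1}$ unchanged. By induction, $\operatorname{Var}(\theta^\top s\mid s_1)\le\sum_{i>1}v_i^2$. By part 2 for the smaller network, the two values of $\mathbb E[\theta^\top s\mid s_1]$ differ by at most $2|\theta_1|+2c\sum_l|j_l|v_l=2v_1$. This conditional mean therefore has variance at most $v_1^2$, and the law of total variance finishes the proof. ∎

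**The normalized run is a sign network.** Put $a_h=D^{-1}(\beta_1^hM_0+(1-\beta_1^h)g)$. For $w=0$, unrolling the momentum in (5) gives

$$
D^{-1}M_h=ta_h+\sum_{l<h}J_{hl}U_l+D^{-1}N_h,\qquad J_{hl}=-\eta(1-\beta_1^{h-l})D^{-1}A.
$$

Order the $Hd$ signs first by time and then by coordinate. Then $J$ is strictly lower triangular, and each block $|J_{hl}|$ has $\ell^p$ operator norm at most $\eta\rho$ for $p=2,3,6$.

By (4), the stacked noise has the law of $Z+N'$, where $Z$ is standard Gaussian and $N'$ is an independent centered Gaussian with covariance at most $(\chi-1)I$. Conditional on $N'$, Lemma 6 applies with $\mu=t\mathbf a+N'$, where $\mathbf a=(a_h)_h$.

**Proof of (A.4).** Let $\widehat U_h(\tau)$ be the $h$-th block of $\widehat\Psi(\tau|\mathbf a|)$. The derivatives in part 1 are bounded, so we may differentiate under the expectation over $N'$. This gives

$$
|\phi'''(t)|\le\eta\sum_h\widehat U_h'''(0).
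$$

Entrywise, $\widehat U_h=P(\tau|a_h|+\sum_{l<h}|J_{hl}|\widehat U_l)$, and the argument of $P$ vanishes at $\tau=0$. By the chain rule and Hölder's inequality, the numbers $u_h^{(k)}=\|\partial_\tau^k\widehat U_h(0)\|_{6/k}$ satisfy (A.5). Lemma 5 now gives (A.4).

**Proof of (A.3).** For a unit vector $q$, take $\theta=(q,\dots,q)$. The blocks of $v$ satisfy $\|v_h\|_2\le1+c\eta\rho\sum_{l>h}\|v_l\|_2$. Hence

$$
\|v_h\|_2\le\gamma^{H-h},\qquad\|v\|_2^2\le S_2. \tag{A.6}
$$

Given $N'$, part 3 bounds the variance of $q^\top\Delta(t,0)$ by $\eta^2S_2$. By part 2 and the Poincaré inequality, the conditional mean has variance at most $\eta^2c^2(\chi-1)S_2$. The sum is $\eta^2\nu S_2$.

**Proof of (A.2).** Let $w^{[l]}=(w_1,\dots,w_l,0,\dots,0)$. The runs with $w^{[l]}$ and $w^{[l-1]}$ agree through step $l-1$. Condition on $\mathcal F_{l-1}$, which also fixes $w_l$.

The fresh noise in steps $l,\dots,H$ has the law of $(D^{-1}N_h)_{h\le H-l+1}$, so it again splits as $Z+N'$. The remaining steps of the two runs are then sign networks with the same couplings. Their shifts $\mu$ differ at time $h$ by $(1-\beta_1)\beta_1^{h-l}D^{-1}w_l$. By part 2 and (A.6), the conditional means of $q^\top\Delta$ differ by at most

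$$
\eta c\sum_{h=l}^H\gamma^{H-h}(1-\beta_1)\beta_1^{h-l}\|D^{-1}w_l\|_2\le\eta c\,\gamma^{H-l}\|D^{-1}w_l\|_2 .
$$

Taking expectations, summing over $l$ and maximizing over $q$ proves (A.2). This completes Theorem 2 for SPlus.

### A.3 Derivatives of the Adam and Muon maps

Assume for now that Muon has $\epsilon>0$. For both optimizers, $U_h=F_h(G_0,\dots,G_h)$ is then smooth. For a perturbation $E=(E_0,\dots,E_H)$ of the inputs, write $[E]_{h,p}=\max_{l\le h}\|D^{-1}E_l\|_p$.

**Lemma 7 (Regularity).** *Along every normalized run there are positive, uniformly bounded, $\mathcal F_h$-measurable $\lambda_h$ with $\mathbb E[\lambda_h^6\mid\mathcal F_{h-1}]\le1$ and the following properties. For $1\le k\le3$ and $1/p=\sum_{i=1}^k1/p_i\le1/2$,*

$$
\|\mathrm d^kF_h[E^1,\dots,E^k]\|_p\le L_k\lambda_h^k\prod_{i=1}^k[E^i]_{h,p_i}. \tag{A.7}
$$

*If $E_0=0$, then*

$$
\sum_h\lambda_h^{-2}\|\mathrm dF_h[E]\|_2^2\le L_1^2\sum_l\|D^{-1}E_l\|_2^2. \tag{A.8}
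$$

*Proof.* Let $\dot M_h$ be the perturbation of the momentum. It is a convex combination of $E_0,\dots,E_h$, so $\|D^{-1}\dot M_h\|_p\le[E]_{h,p}$. If $E_0=0$, Jensen's inequality also gives

$$
\sum_h\|D^{-1}\dot M_h\|_2^2\le\sum_l\|D^{-1}E_l\|_2^2 .
$$

*Adam.* Take $\lambda_h=1$. In coordinate $j$ we have $U_{h,j}=M_{h,j}/\|z_{h,j}\|$, with the Euclidean norm and

$$
z_{h,j}=\Big(\sqrt{\beta_2^hV_{0,j}},\ \big(\sqrt{(1-\beta_2)\beta_2^{h-l}}\,G_{l,j}\big)_{l=1}^h\Big).
$$

This vector is affine in the gradients and has norm at least $D_{jj}$. Since $|G_{0,j}|\le|M_{0,j}|$, the Cauchy–Schwarz inequality gives $|M_{h,j}|\le B\|z_{h,j}\|$.

By the generating function of the Legendre polynomials, which are bounded by one on $[-1,1]$, the $k$-th derivative of $1/\|z\|$ along a unit vector has size at most $k!\|z\|^{-k-1}$. The same bound holds for $k$ different unit vectors, because a symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938).

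For the direction $E^i$, put $\pi_{h,j}^i=|\dot M^i_{h,j}|/D_{jj}$ and $\zeta_{h,j}^i=\|\dot z^i_{h,j}\|/D_{jj}$. The product rule gives

$$
|\mathrm d^kU_{h,j}|\le k!\,B\prod_i\zeta_{h,j}^i+(k-1)!\sum_i\pi_{h,j}^i\prod_{i'\ne i}\zeta_{h,j}^{i'}.
$$

For $p\ge2$, the triangle inequality in $\ell^{p/2}$ gives $\|\zeta^i_h\|_p\le\omega[E^i]_{h,p}$. Hölder's inequality then yields (A.7) with constant $k!(B\omega^k+\omega^{k-1})=L_k$.

For $k=1$, we also have $\sum_h\|\zeta_h\|_2^2\le\omega^2\sum_l\|D^{-1}E_l\|_2^2$. Together with the momentum bound and the triangle inequality, this gives (A.8).

*Muon.* For $u\ge0$, define

$$
K=\big(M^\top M+(\epsilon^2+u^2)I\big)^{-1},\qquad X=MK,\qquad\Pi=I-MKM^\top .
$$

The Muon direction is $\frac2\pi\int_0^\infty X\,du$. Put $\sigma^2=s_{\min}(M)^2+\epsilon^2$ and $z^2=\sigma^2+u^2$. The operator norms of $\Pi$, $X$ and $K$ are at most $1$, $z^{-1}$ and $z^{-2}$; assign them weights $0$, $1$ and $2$. Direct differentiation in a direction $E$ gives

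$$
\mathrm dX=\Pi EK-XE^\top X,\qquad \mathrm dK=-KE^\top X-X^\top EK,\qquad \mathrm d\Pi=-\Pi EX^\top-XE^\top\Pi .
$$

Differentiating any factor thus produces two terms, each with one more factor and one more unit of weight. So $\mathrm d^kX$ is a sum of $2^kk!$ products of weight $k+1$, each containing every direction once. By Hölder's inequality for Schatten norms,

$$
\|\mathrm d^kX[\dot M^1,\dots,\dot M^k]\|_p\le2^kk!\,z^{-k-1}\prod_i\|\dot M^i\|_{p_i}.
$$

For $k=1,2,3$, the integral $\frac2\pi\int_0^\infty z^{-k-1}du$ equals $\sigma^{-k}$ times $1$, $2/\pi$ and $1/2$, respectively. With the momentum bounds, this proves (A.7) and (A.8) for

$$
\lambda_h=d_0\big/\sqrt{s_{\min}(M_h)^2+\epsilon^2}.
$$

It remains to bound the sixth moment. If $d_0=\epsilon$, then $\lambda_h\le1$. Otherwise, given $\mathcal F_{h-1}$, the matrix $M_h$ has the law of $(1-\beta_1)\sqrt{\lambda_{\min}(\Sigma)}\,(Y+Z)$, where $Z$ is standard Gaussian and independent of $Y$. Lemma 8 below then applies conditionally on $Y$. ∎

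**Lemma 8 (Smallest singular value).** *Let $m\ge n+6$, let $Y$ be a fixed $m\times n$ matrix, and let $Z$ be standard Gaussian. Then*

$$
\big(\mathbb E\,s_{\min}(Y+Z)^{-6}\big)^{1/6}\le\frac{e\sqrt m}{m-n-1}.
$$

*Proof.* Put $M=Y+Z$, $W=(M^\top M)^{-1}$ and $\ell=\lfloor(m-n)/2\rfloor\ge3$. For a fixed unit vector $v$, the number $1/(v^\top Wv)$ is the squared distance from $Mv$ to the subspace $M(v^\perp)$. This subspace has dimension $n-1$ and is independent of $Mv$.

Given the subspace, the squared distance is noncentral chi-squared with $m-n+1\ge2\ell+1$ degrees of freedom. It stochastically dominates the central law, so

$$
\mathbb E(v^\top Wv)^\ell\le\prod_{i=1}^\ell(m-n+1-2i)^{-1}\le\frac1{(2\ell-1)!!}.
$$

Let $z\sim\mathcal N(0,I_n)$ be independent of $M$. Projecting $z$ on a top eigenvector of $W$ gives

$$
(2\ell-1)!!\;\mathbb E\|W\|_{\rm op}^\ell\le\mathbb E(z^\top Wz)^\ell\le\frac{\mathbb E\|z\|^{2\ell}}{(2\ell-1)!!}\le\frac{m^\ell}{(2\ell-1)!!}.
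$$

Concavity of the logarithm gives $\log(2\ell-1)!!\ge\frac12\int_0^{2\ell}\log y\,dy=\ell\log(2\ell/e)$. Hence the $L^{2\ell}$ norm of $1/s_{\min}(M)$ is at most $e\sqrt m/(2\ell)$. Since $2\ell\ge\max\{6,m-n-1\}$, the claim follows. ∎

### A.4 The three estimates for Adam and Muon

The $\lambda_h$ are bounded, so all the pathwise derivatives below are bounded and may be exchanged with expectations.

**Proof of (A.4).** Set $w=0$ and differentiate (5) in $t$. The random variables

$$
Y_h^{(k)}=a\mathbf 1_{\{k=1\}}+\eta\rho\sum_{i<h}\|\partial_t^kU_i\|_{6/k}
$$

are $\mathcal F_{h-1}$-measurable and bound $[\partial_t^kG]_{h,6/k}$. The chain rule and (A.7) give

$$
\begin{aligned}
\|\partial_tU_h\|_6&\le L_1\lambda_hY_h^{(1)},\\
\|\partial_t^2U_h\|_3&\le L_1\lambda_hY_h^{(2)}+L_2\lambda_h^2(Y_h^{(1)})^2,\\
\|\partial_t^3U_h\|_2&\le L_1\lambda_hY_h^{(3)}+3L_2\lambda_h^2Y_h^{(1)}Y_h^{(2)}+L_3\lambda_h^3(Y_h^{(1)})^3 .
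\end{aligned}
$$

Take the $L^6$, $L^3$ and $L^2$ norms of these lines over the noise, term by term. No power of $\lambda_h$ above six occurs, so conditioning on $\mathcal F_{h-1}$ removes it. By the Minkowski and Hölder inequalities, the numbers

$$
u_h^{(k)}=\big(\mathbb E\|\partial_t^kU_h\|_{6/k}^{6/k}\big)^{k/6}
$$

satisfy (A.5). Since $\|\phi'''(t)\|_2\le\eta\sum_hu_h^{(3)}$, Lemma 5 gives (A.4).

**Proof of (A.2).** Hold the process $w$ fixed and differentiate $\Delta(t,\tau w)$ in $\tau\in[0,1]$. By (A.7),

$$
\|\dot U_h\|_2\le L_1\lambda_h\Big(\max_{l\le h}\|D^{-1}w_l\|_2+\eta\rho\sum_{i<h}\|\dot U_i\|_2\Big).
$$

The bracket is $\mathcal F_{h-1}$-measurable. Induction therefore gives

$$
\mathbb E\|\dot U_h\|_2\le L_1\gamma^{h-1}\,\mathbb E\max_l\|D^{-1}w_l\|_2 .
$$

Multiplying by $\eta$, summing over $h$ and integrating over $\tau$ proves (A.2).

**Proof of (A.3).** Set $w=0$ and perturb the noise in any direction $E$ with $\sum_l\|D^{-1}E_l\|_2^2\le1$. Then $\dot G_h=E_h+A\dot x_{h-1}$. Apply (A.8) to the first summand and (A.7) to the second. With $y_h=\sum_{i\le h}\|\dot U_i\|_2$, we obtain

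$$
y_h\le(1+\eta\rho L_1\lambda_h)\,y_{h-1}+L_1\lambda_hn_h
$$

for numbers $n_h\ge0$ with $\sum_hn_h^2\le1$. Unrolling and applying Cauchy–Schwarz,

$$
\|\dot\Delta\|_2^2\le\eta^2L_1^2\sum_{h=1}^H\lambda_h^2\prod_{i>h}(1+\eta\rho L_1\lambda_i)^2 .
$$

The right side does not depend on $E$. For a unit vector $q$, it therefore bounds the squared gradient of $q^\top\Delta$ with respect to $(D^{-1}\xi_h)_h$. Successive conditioning bounds its expectation by $\eta^2L_1^2S_2$, and the Poincaré inequality gives (A.3).

**Exact Muon.** Suppose $\epsilon=0$ and $m\ge n+6$. Keep $d_0$, $t$ and $w$ fixed, and run (5) with damping $\epsilon'>0$. The proof of Lemma 7 applies with this $d_0$, since Lemma 8 bounds the sixth moment for every $\epsilon'$. Thus (A.1)–(A.3) hold with constants independent of $\epsilon'$.

Each momentum of the undamped run has a conditional density, so it has full column rank almost surely. By induction on $h$, the damped run converges almost surely to the undamped run as $\epsilon'\downarrow0$. The directions are bounded, so the three estimates pass to the limit. This completes the proof of Theorem 2. ∎

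### A.5 Proof of Proposition 3

The argument places the signal in the Gaussian density, as Xie (2026) does for one polar step. The proof of Proposition 1 uses only oddness and scale invariance, so $b_R=\phi(t)/t-\phi(1)$ with $t=R^{-1/2}$.

Since $M_0=0$, we can write $\Delta(t,0)=\Theta(\xi_1+tg,\dots,\xi_H+tg)$, where $\Theta$ is bounded, odd and independent of $t$. Let $\zeta=\sum_hg^\top\Sigma^{-1}\xi_h\sim\mathcal N(0,s^2)$. Shifting the Gaussian density and using oddness gives

$$
\phi(t)=\mathbb E[\Theta(\xi)W_t],\qquad W_t=e^{-t^2s^2/2}\sinh(t\zeta).
$$

The Gaussian moment generating function gives $\mathbb E[W_tW_{t'}]=\sinh(tt's^2)$. Therefore

$$
\mathbb E(W_t/t-W_1)^2=\sum_{k\text{ odd}}(1-t^{k-1})^2\frac{s^{2k}}{k!}\le\sinh(s^2)-s^2 .
$$

Finally, $\mathbb E(q^\top\Theta(\xi))^2=q^\top C_0q$, and the Cauchy–Schwarz inequality proves the claim. ∎

### A.6 Proof of Proposition 4

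**(a)** In the normalized run, $y_h=tg-x_h$ satisfies $y_h=y_{h-1}+\eta\operatorname{sign}(y_{h-1}+\xi_h)$. This is the Euler scheme for $\dot y=\psi(y)$, plus a martingale of variance at most $T^2/H$. Since $\psi$ is bounded and Lipschitz, Gronwall's inequality gives $\mathbb Ey_H\to Y(tg)$, where $Y$ is the time-$T$ flow of this equation.

Put $\Gamma=e^{cT}$. Since $\psi(y)=cy-cy^3/6+O(y^5)$, expanding the flow in its initial value gives

$$
Y(g)=\Gamma g-\frac{\Gamma^3-\Gamma}{12}g^3+O(g^5).
$$

Hence

$$
\lim_{H\to\infty}b_R=\sqrt R\,Y(g/\sqrt R)-Y(g)=\Big(1-\frac1R\Big)\frac{\Gamma^3-\Gamma}{12}g^3+O(g^5).
$$

In (6) we have $a=g$, $\rho=1$ and $\eta cS_k\to(\Gamma^k-1)/k$. The limiting ratio is therefore

$$
\frac{\frac{10}3(\Gamma^3-1)-4(\Gamma^2-1)}{\Gamma^3-\Gamma}.
$$

It is at most $10/3$ because $\frac{10}3(\Gamma-1)\le4(\Gamma^2-1)$, and it tends to $1$ as $\Gamma\downarrow1$.

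**(b)** The two coordinates decouple. Consider one coordinate with unit noise, signal $y$, and product of step size and curvature equal to $z\ge0$. Conditioning on the first sign,

$$
\mathbb E(U_1+U_2)=\psi(y)+\frac{1+\psi(y)}2\psi(y-z)+\frac{1-\psi(y)}2\psi(y+z)=c\,\vartheta(z)\,y+O(y^3),
$$

where $\vartheta(z)=1+e^{-z^2/2}-\psi(z)$ is strictly decreasing on $[0,\infty)$. The coordinate with curvature $A_j\in\{0,1\}$ thus has

$$
b_{R,j}=\eta cu\Big[\frac{\alpha\lambda}{\sqrt R}\,\vartheta\Big(\frac{\lambda\eta A_j}{\sqrt R}\Big)-\vartheta(\eta A_j)\Big]+O(u^3).
$$

For $A_j=0$, the bracket vanishes exactly when $\alpha\lambda=\sqrt R$. Given this, it vanishes for $A_j=1$ exactly when $\lambda=\sqrt R$.

**(c)** The first sign has mean zero, with $x_{r,1}^2=R\eta^2$ and $x_1^2=\eta^2$. Hence

$$
b_R=\eta\big[\sqrt R\,\psi(u\eta^2\sqrt R)-\psi(u\eta^2)\big]\sim c\eta^3u(R-1).
$$

In (6), $a=0$, $S_1=2$, $\mathcal E_{\rm rep}=uR\eta^2$ and $\mathcal E_{\rm DP}=u\eta^2$.

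**(d)** In dimension $k+1$, let $g=k^{-1/2}(0,1,\dots,1)$ and $A=e_1g^\top+ge_1^\top$. Then $\|A\|_{\rm op}=1$ and $a^3=1/k$.

In the normalized run, the central limit theorem gives $g^\top U_1\Rightarrow\mathcal N(ct,1)$ as $k\to\infty$. The first coordinate of $U_1$ has mean zero. The first coordinate of $U_2$ has mean $-\mathbb E\psi(g^\top U_1)$, which converges to $-\psi(ct/\sqrt2)$. Therefore

$$
b_{R,1}\to\psi(c/\sqrt2)-\sqrt R\,\psi\big(c/\sqrt{2R}\big).
$$

This limit is negative because $\psi$ is strictly concave on $[0,\infty)$ and $\psi(0)=0$. ∎
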